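\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[a4paper,margin=25mm]{geometry}

\newtheorem{criterion}{Criterion}[section]
\newtheorem{method}{Method}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{counterexample}{Counterexample}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}

\title{An Exact Likelihood Criterion for Minimal Sufficiency without Domination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T$ be a sufficient statistic. For dominated models on analytic Borel spaces, \citet{CP2026} proved that $T$ is minimal if it takes equal values at any two sample points whose likelihoods are proportional along a fixed countable set of parameter values. We remove the domination hypothesis and obtain a criterion that is necessary as well as sufficient. Parameter values are replaced by priors, and both the countable set and an exceptional null set may depend on the true parameter. When the sample and parameter spaces are analytic Borel, a sufficient statistic with values in a standard Borel space is minimal exactly when it satisfies this criterion. For separable statistic spaces, one additional condition on the range gives the exact answer. The criterion does not depend on the versions of the densities, and a variant of it is valid on every sample space. Necessity follows from a construction that applies even when no minimal sufficient statistic exists: for each parameter value, a suitable sequence of likelihood ratios of mixtures becomes sufficient for the entire model after a change on a null set. Counterexamples show that diffuse priors are needed and that none of the hypotheses can be omitted. We apply the results to a diffusion with unknown variance, to contaminated discrete location models, and to censoring at an unknown level.
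\end{abstract}

\section{Introduction}
\label{sec:intro}

A minimal sufficient statistic is the coarsest summary of the data that loses no information about the parameter. Since \citet{LS1950}, the usual way to recognize one has been to ask which sample points have proportional likelihoods. This presupposes densities with respect to a single $\sigma$-finite measure, and many models have none. Examples include a continuously observed diffusion with unknown variance, a distribution with an atom at an unknown location, and a sample censored at an unknown level. In undominated models a minimal sufficient statistic need not exist \citep{Pitcher1957,LR1972}. Bounded completeness of a sufficient statistic still implies minimality \citep{Bahadur1957}, but it is far from necessary.

Let $(\X,\Sigma,\{P_\theta\}_{\theta\in\Theta})$ be a statistical model. We call a sufficient statistic $T$ minimal if every sufficient statistic $S$ admits a measurable $f$, the same for all $\theta$, with $T=f(S)$ $P_\theta$-a.e. Appendix~\ref{sec:background} gives the precise definitions. Our starting point is the following result of \citet[Method 3.1]{CP2026}. It repairs the textbook criterion, which can fail for badly chosen versions of the densities, and its authors use it to extend a theorem of \citet{Sato1996}.

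\begin{criterion}[Cavalcante and Patriota]
\label{crit:CP}
Assume that $(\X,\Sigma)$ is analytic Borel and that the $P_\theta$ have densities $f_\theta$ with respect to one $\sigma$-finite measure. A sufficient statistic $T$ with values in a separable measurable space is minimal provided that, for some non-empty countable $\Theta_0\subseteq\Theta$, we have $T(x)=T(y)$ whenever $(f_\theta(y))_{\theta\in\Theta_0}$ is a positive multiple of $(f_\theta(x))_{\theta\in\Theta_0}$.
\end{criterion}

To go beyond domination we use mixtures. Equip $\Theta$ with a $\sigma$-algebra $\Sigma_\Theta$ that makes every map $\theta\mapsto P_\theta(E)$ measurable; the power set always qualifies. A \emph{prior} is a probability measure $\pi$ on $\Sigma_\Theta$, and its \emph{mixture} is
\[
P_\pi(E):=\int_\Theta P_\theta(E)\,\pi(d\theta).
\]
We identify $\theta$ with the point mass $\delta_\theta$. If $\Pi$ is a non-empty countable set of priors, a \emph{system of densities} for $\Pi$ is a family of densities $f_\pi:\X\to[0,\infty)$ of the $P_\pi$, $\pi\in\Pi$, with respect to a common $\sigma$-finite measure. Such a system exists in every model, because $\Pi$ is countable. Given one, we put
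\[
D(x,\Pi):=\big\{y\in\X:(\exists h\in(0,\infty))(\forall\pi\in\Pi)\big(f_\pi(y)=hf_\pi(x)\big)\big\}.
\]
The condition on a statistic $T$ that we study is the following.

\begin{criterion}[Mixture criterion]
\label{crit:mix}
For each $\theta\in\Theta$ there are a countable set of priors $\Pi_\theta$ containing $\delta_\theta$, a system of densities for $\Pi_\theta$, and a set $N_\theta\in\Sigma$ with $P_\theta(N_\theta)=0$, such that
\[
x,y\notin N_\theta\ \text{ and }\ y\in D(x,\Pi_\theta)\quad\Longrightarrow\quad T(x)=T(y).
\]
\end{criterion}

Our main result, Method~\ref{meth:main}, shows that this condition characterizes minimality. \emph{If $\X$ and $\Theta$ are analytic Borel, a sufficient statistic with values in a standard Borel space is minimal if and only if it satisfies Criterion~\ref{crit:mix}.} No form of domination is assumed. The full statement also covers separable statistic spaces, and its ``if'' part holds for arbitrary $\Theta$ and perfect measures $P_\theta$, so it contains Criterion~\ref{crit:CP}. The harder part is necessity. When the criterion fails at one parameter value, we must construct a further reduction of the data that is sufficient for all members of the model at once, although uncountably many of them may put mass on null sets of the given one. Method~\ref{meth:local} provides this construction.

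For dominated models, \citet{Bahadur1954} showed that likelihood ratios generate the minimal sufficient $\sigma$-algebra. Perfect measures were used to pass between $\sigma$-algebras and statistics by \citet{Rogge1972}; see also \citet{Landers1974}. The closest undominated results that we know concern \emph{majorized} models, whose members have densities with respect to one measure that need not be $\sigma$-finite. There, \citet{GMY1981} construct a smallest pairwise sufficient $\sigma$-algebra from likelihood ratios of pairs of members, and recover the existence of a minimal sufficient one in the coherent case of \citet{HP1974}; see also \citet{Ramamoorthi1982} and \citet{Fujii1989}. We do not assume that the model is majorized, and ratios of pairs are then not enough (Counterexample~\ref{ce:priors}). For one fixed prior, it is well known that the posterior is minimal sufficient in the Bayesian sense \citep{FMR1990}. That notion disregards null sets of parameter values, and a $\sigma$-algebra can be sufficient in the Bayesian sense for every prior without being sufficient \citep{BR1982}. Our main tool for handling all parameter values at once is a separation theorem of Mokobodzki \citep[see][]{Talagrand1981,KL1987}. To our knowledge, the necessity of the mixture criterion and the construction behind it are new.

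Section~\ref{sec:counter} contains counterexamples that explain the form of the criterion and of our hypotheses. Section~\ref{sec:methods} states the methods and applies them, and Section~\ref{sec:proofs} proves them. We write $\lambda$ for Lebesgue measure, ``iff'' for ``if and only if'', and ``w.r.t.'' for ``with respect to''. For priors $\pi$ and $\rho$, the \emph{likelihood ratio} $\ell_{\pi,\rho}:\X\to[0,\infty)$ is a density, w.r.t.\ $P_\rho$, of the part of $P_\pi$ that is absolutely continuous w.r.t.\ $P_\rho$. It is unique $P_\rho$-a.e. For countable $\Pi$ we set
\[
L_{\Pi,\rho}:=(\ell_{\pi,\rho})_{\pi\in\Pi}:\X\to\R^\Pi .
\]

\section{Counterexamples}
\label{sec:counter}

The first two counterexamples rule out simpler extensions of Criterion~\ref{crit:CP}. The other three show that the hypotheses of Method~\ref{meth:main} cannot be omitted. We use two elementary properties of a sufficient statistic $S$, proved in Lemma~\ref{lem:suff}: conditional expectations of bounded functions given $S$ have versions free of $\theta$, and $\ell_{\pi,\theta}$ is $P_\theta$-a.e.\ a measurable function of $S$.

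\begin{counterexample}[Point masses are not enough]
\label{ce:priors}
Let $\X=\Theta=[0,1]$ and $P_\theta=\frac12\delta_\theta+\frac12\lambda$. We claim that the identity $X$ is minimal sufficient. Let $S$ be sufficient, and choose $g$ with $g(S)=\mathbb{E}_\theta[X|S]$ for all $\theta$. For $\eta\ne\theta$, the ratio $\ell_{\eta,\theta}$ vanishes at $\theta$ and equals $1$ $\lambda$-a.e. Hence some $G\in\sigma(S)$ differs from $\{\theta\}$ by a $P_\theta$-null set. The equality $\int_Gg(S)\,dP_\theta=\int_GX\,dP_\theta$ now reads $g(S(\theta))=\theta$. As $\theta$ is arbitrary, $X=g(S)$.

On the other hand, if $\Pi$ consists of countably many point masses, then $L_{\Pi,\theta}$ is constant $\lambda$-a.e. Thus Criterion~\ref{crit:mix} cannot be satisfied with point masses alone, even though $\Pi_\theta$ and $N_\theta$ may depend on $\theta$.
\end{counterexample}

One might instead use all parameter values, together with natural densities w.r.t.\ a measure that is not $\sigma$-finite. This leads to the opposite error.

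\begin{counterexample}[The global likelihood partition can be wrong]
\label{ce:circle}
Let $\X=\Theta=\R^2$, and let $P_\theta$ be uniform on the unit circle $C_\theta$ centered at $\theta$. A constant multiple of $\mathbf{1}_{C_\theta}$ is a density of $P_\theta$ w.r.t.\ one-dimensional Hausdorff measure, and no two distinct sample points have proportional likelihood functions. Nevertheless, neither the identity nor any other statistic is minimal sufficient.

Indeed, $P_\eta(C_\theta)=0$ for $\eta\ne\theta$. So the statistic that collapses $C_\theta$ to one of its points and fixes all other points is sufficient. A minimal sufficient $T$ would therefore be $P_\theta$-a.e.\ constant for each $\theta$. Let $(E_j)$ enumerate a countable algebra generating the Borel sets, and let $k$ be the sequence of common versions of $P_\theta(E_j|T)$. Then $k=c(\theta)$ $P_\theta$-a.e., where $c(\theta):=(P_\theta(E_j))_j$ is Borel and injective. Hence $k(\theta+u)=c(\theta)$ for $(\lambda^2\otimes P_0)$-a.e.\ $(\theta,u)$. By translation invariance, $k(x)=c(x-u)$ for $(\lambda^2\otimes P_0)$-a.e.\ $(x,u)$. This is impossible, since for each $x$ at most one $u$ satisfies the equation.
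\end{counterexample}

\begin{counterexample}[The statistic space]
\label{ce:range}
Let $A\subseteq[0,1]$ be analytic and not Borel. Take $\X=\Theta=A$ and $P_\theta=\delta_\theta$. The identity $T:A\to A$ is sufficient, has values in a separable space, and satisfies Criterion~\ref{crit:mix} with $N_\theta=A\setminus\{\theta\}$. The inclusion $S:A\to[0,1]$ is also sufficient. If $T=f(S)$ for a measurable $f:[0,1]\to A$, then $A=\{u\in[0,1]:f(u)=u\}$ is Borel. Hence $T$ is not minimal.
\end{counterexample}

The next counterexample uses the familiar extension of Lebesgue measure to a non-measurable set.

\begin{counterexample}[The sample space]
\label{ce:perfect}
Let $A\subseteq\X:=[0,1]$ have inner measure $0$ and outer measure $1$, and let $\Sigma$ be generated by $A$ and the Borel sets. For Borel $B_1,B_2$, put
\[
P_0\big((B_1\cap A)\cup(B_2\setminus A)\big):=\tfrac12\lambda(B_1)+\tfrac12\lambda(B_2),
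\]
and let $P_1$ have density $2x$ w.r.t.\ $P_0$. The statistic $T(x):=(x,\mathbf{1}_A(x))\in\R^2$ generates $\Sigma$, so it is sufficient for $\{P_0,P_1\}$. It satisfies Criterion~\ref{crit:mix}, since the vectors $(1,2x)$ are pairwise non-proportional. The real-valued statistic $S(x):=x$ is sufficient by the factorization theorem. However, $P_0(A\mathbin{\triangle}B)=\frac12$ for every Borel $B$, so $T$ is not a.e.\ a measurable function of $S$.
\end{counterexample}

Finally, necessity requires some regularity of the parameter space. No set-theoretic hypothesis beyond the usual axioms is involved.

\begin{counterexample}[The parameter space]
\label{ce:analytic}
A set of reals is universally null if it is null for every atomless finite Borel measure. By a theorem of Grzegorek \citep[see][\S439]{Fremlin2003}, some universally null set $\Theta\subseteq(0,1)$ has the same cardinality as a subset of $[0,1]$ of outer Lebesgue measure $1$. Enumerate the latter set injectively as $\{x_\theta\}_{\theta\in\Theta}$, and put
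\[
P_\theta:=\theta\,\delta_{x_\theta}+(1-\theta)\lambda\qquad\text{on }\X=[0,1].
\]
Given a sufficient $S$, the argument of Counterexample~\ref{ce:priors} yields a measurable $g$ with $g(S(x_\theta))=x_\theta$ for every $\theta$. The Borel set $\{x:g(S(x))=x\}$ contains every $x_\theta$, so it has Lebesgue measure $1$ and carries every $P_\theta$. Thus the identity is minimal sufficient.

Now $\theta$ is the limit, as $n\to\infty$, of the largest $P_\theta$-probability of a dyadic interval of length $2^{-n}$. Any admissible $\Sigma_\Theta$ therefore contains the relative Borel sets, and so every prior is carried by a countable set. Consequently every mixture is a discrete measure plus a multiple of $\lambda$, and every $\ell_{\pi,\theta}$ is constant $\lambda$-a.e. The identity violates Criterion~\ref{crit:mix}.
\end{counterexample}

\section{Exact and Generalized Methods}
\label{sec:methods}

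Throughout this section, $(\X,\Sigma,\{P_\theta\}_{\theta\in\Theta})$ is a statistical model that need not be dominated. Proofs are given in Section~\ref{sec:proofs}.

\begin{method}
\label{meth:main}
Let $T$ be a statistic with values in a separable measurable space $(\T,\Sigma_\T)$. Consider the following conditions.
\begin{enumerate}
\item[\textup{(S)}] $T$ is sufficient.
\item[\textup{(L)}] $T$ satisfies Criterion~\ref{crit:mix}.
\item[\textup{(R)}] Some $\T_0\in\Sigma_\T$ is standard Borel in its trace $\sigma$-algebra and satisfies $P_\theta(T\in\T_0)=1$ for every $\theta\in\Theta$.
\end{enumerate}
Then:
\begin{enumerate}[label=\textup{(\alph*)}]
\item If every $P_\theta$ is perfect, then \textup{(S)}, \textup{(L)} and \textup{(R)} imply that $T$ is minimal sufficient.
\item If $(\Theta,\Sigma_\Theta)$ is analytic Borel and $T$ is minimal sufficient, then \textup{(S)}, \textup{(L)} and \textup{(R)} hold.
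\end{enumerate}
In particular, if $\X$ and $\Theta$ are analytic Borel, then $T$ is minimal sufficient iff \textup{(S)}, \textup{(L)} and \textup{(R)} hold.
\end{method}

Part (a) makes no assumption on $\Theta$, and part (b) makes none on $\X$. Counterexamples~\ref{ce:range}, \ref{ce:perfect} and \ref{ce:analytic} show that (R), perfectness and analyticity, respectively, cannot be dropped. The method is version-robust: if (L) holds for one system of densities for $\Pi_\theta$, then it holds for every other one after enlarging $N_\theta$ (Lemma~\ref{lem:versions}).

Condition (R) is trivial when $\T$ is standard Borel. It is also automatic for dominated families of perfect measures, and for these the method reduces to the following form. Its ``if'' part contains Criterion~\ref{crit:CP}, while its ``only if'' part is a consequence of the classical theory.

\begin{corollary}
\label{cor:dominated}
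Let $\Theta$ be arbitrary, and suppose that the $P_\theta$ are perfect and have densities $f_\theta$ w.r.t.\ one $\sigma$-finite measure. A sufficient statistic $T$ with values in a separable space is minimal iff there are a non-empty countable $\Theta_0\subseteq\Theta$ and a set $N\in\Sigma$, null for every $P_\theta$, such that $T(x)=T(y)$ whenever $x,y\notin N$ and $y\in D(x,\Theta_0)$.
\end{corollary}

We now apply Method~\ref{meth:main} to three undominated models. The first needs only point masses that depend on $\theta$, the second needs diffuse priors, and the third uses necessity.

\begin{example}
\label{ex:OU}
Let $\X$ be the space of continuous paths on $[0,1]$ starting at $0$. For $(a,v)\in\R\times(0,\infty)$, let $P_{a,v}$ be the law of the solution of $dX_t=aX_t\,dt+\sqrt v\,dW_t$. Let $V(x)$ be the dyadic quadratic variation of $x$ if it exists in $(0,\infty)$, and $1$ otherwise, so that $V=v$ $P_{a,v}$-a.e. Put $I(x):=\int_0^1x(t)^2dt$ and $J(x):=(x(1)^2,I(x))$. We show that $T:=(V,J)$ is minimal sufficient.

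By the formulas of Girsanov and It\^o,
\[
\frac{dP_{a,v}}{dP_{0,v}}(x)=\exp\left\{\frac{a\,(x(1)^2-v)-a^2I(x)}{2v}\right\}.
\]
Let $k$ be a regular conditional distribution of $P_{0,1}$ given $J$. By scaling, $k(J/V,V^{-1/2}E)$ is a version of $P_{0,v}(E|T)$ for every $v$. It is also a version of $P_{a,v}(E|T)$, because the density above is a function of $T$. So $T$ is sufficient. For $\theta=(a,v)$, take $N_\theta:=\{V\ne v\}$, and let $\Pi_\theta$ consist of the point masses at $(b,v)$ with $b\in\{a,0,1,-1\}$. In the proportionality relation, $b=0$ forces $h=1$, and $b=\pm1$ then gives $J(x)=J(y)$. Hence (L) holds.
\end{example}

\begin{example}
\label{ex:contaminated}
Let $G$ be a discrete distribution on $\R$ with mass function $g$, let $q>0$ be a Lebesgue density, and let $0<p<1$. One observation $X$ is drawn from
\[
P_\theta(E):=p\,G(E-\theta)+(1-p)\int_Eq\,d\lambda,\qquad\theta\in\R.
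\]
We show that $X$ is minimal sufficient. Fix $\theta$, let $\Gamma$ be the countable additive group generated by the atoms of $G$, and put $A:=\theta+\Gamma$. Let $\Pi_\theta$ consist of the point masses at $\eta\in A$ and the normal priors $\pi_m:=N(m,1)$, $m\in\mathbb{Q}$. Write $w$ for the continuous density of $G*N(0,1)$. W.r.t.\ the sum of $\lambda$ and counting measure on $A$, we have the densities
\[
f_\eta(x)=\begin{cases}p\,g(x-\eta),&x\in A,\\(1-p)q(x),&x\notin A,\end{cases}
\qquad
f_{\pi_m}(x)=\begin{cases}0,&x\in A,\\p\,w(x-m)+(1-p)q(x),&x\notin A.\end{cases}
\]
Let $y\in D(x,\Pi_\theta)$, with constant $h$. The normal priors show that $x\in A$ iff $y\in A$. If both lie in $A$, then $g(y-\eta)=hg(x-\eta)$ for all $\eta\in A$. Summing over $\eta$ gives $h=1$, and so $x=y$, since a mass function has no non-zero period. If neither lies in $A$, then $q(y)=hq(x)$, and hence $w(y-m)=hw(x-m)$ for all rational $m$, and thus for all real $m$. Integrating gives $h=1$, and again $x=y$. So (L) holds.

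Point masses alone would not suffice here, because $\ell_{\eta,\theta}=1$ $\lambda$-a.e. Nor does the conclusion follow from bounded completeness. If $q$ is even and $G=\frac12(\delta_{-c}+\delta_c)$ with $\cos c=0$, then $\mathbb{E}_\theta[\sin X]=0$ for every $\theta$.
\end{example}

\begin{example}
\label{ex:censoring}
Let $Z_1,\dots,Z_n$ be independent and uniform on $(0,1)$, with $n\ge2$. We observe $X_i:=\max(Z_i,\theta)$, where $\theta\in(0,1)$ is unknown. We show that no statistic $T$ with values in a separable space is minimal sufficient.

Suppose that $T$ is. Let $E$ be the event that the sample minimum $x_{(1)}$ is attained more than once, and let $\kappa\ge0$ be a common version of $P_\theta(E|T)$. The set $H_\theta:=\{x_{(1)}=\theta\}$ is null for every $P_\eta$ with $\eta\ne\theta$. Hence, for every prior $\pi$, we have $\ell_{\pi,\theta}=\pi(\{\theta\})$ $P_\theta$-a.e.\ on $H_\theta$. By (L), $T$ and $\kappa$ are $P_\theta$-a.e.\ constant on $H_\theta$. The value of $\kappa$ there is positive, since $P_\theta(E\cap H_\theta)>0$ and $P_\theta(E\cap\{\kappa=0\})=0$. On $\{\theta\}\times(\theta,1)^{n-1}\subseteq H_\theta$, the measure $P_\theta$ is $\theta\lambda^{n-1}$. By Fubini's theorem, $\kappa>0$ on a set of positive $\lambda^n$-measure.

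However, for $\eta<\theta$ the indicator of $\{x_{(1)}>\theta\}$ is a version of $\ell_{\eta,\theta}$, so this set belongs to $\sigma(T)$ up to a $P_\theta$-null set. On it $P_\theta=\lambda^n$ and $E$ is null, so $\kappa=0$ $\lambda^n$-a.e.\ there. Letting $\theta\downarrow0$ gives a contradiction.
\end{example}

The next method describes the greatest sufficient reduction that is possible modulo the null sets of one mixture. It extends the likelihood-ratio construction of \citet{Bahadur1954} to undominated models.

\begin{method}
\label{meth:local}
Suppose that $(\Theta,\Sigma_\Theta)$ is analytic Borel and that some sufficient statistic has values in a separable space, as is always the case when $\Sigma$ is countably generated. For every prior $\rho$ there are a countable set of priors $\Pi$ containing $\rho$ and a statistic $S:\X\to\R^\Pi$ such that:
\begin{enumerate}[label=\textup{(\roman*)}]
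\item $S=L_{\Pi,\rho}$ $P_\rho$-a.e.;
\item $S$ is sufficient for the whole family $\{P_\theta\}_{\theta\in\Theta}$;
\item $S$ is $P_\rho$-a.e.\ a measurable function of any sufficient statistic.
\end{enumerate}
\end{method}

The mere existence of a statistic with properties (ii) and (iii) can also be approached through the theorem of \citet{Burkholder1961} on countable intersections of sufficient $\sigma$-algebras. The point of Method~\ref{meth:local} is the formula (i), which fails in Counterexample~\ref{ce:analytic}. In Counterexample~\ref{ce:circle}, with $\rho=\delta_\theta$, all likelihood ratios are constant, and the method amounts to collapsing the circle $C_\theta$.

Perfectness can be dispensed with if the likelihoods are compared on the statistic space. This is the viewpoint of \citet[Theorem 1.4.4]{Pfanzagl1994}, whose criterion was disproved by \citet{CP2026}. Replacing equality by proportionality, and parameter values by priors, gives an exact result on every sample space.

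\begin{method}
\label{meth:factor}
Let $T$ be a sufficient statistic with values in a standard Borel space $(\T,\Sigma_\T)$. Suppose that for each $\theta$ there are a countable set of priors $\Pi_\theta$ containing $\delta_\theta$, a system of densities of the form $f_\pi=g_\pi(T)h$ with $g_\pi$ and $h$ finite, non-negative and measurable, and a set $C_\theta\in\Sigma_\T$ with $P_\theta(T\in C_\theta)=1$, such that no two distinct points $t\in C_\theta$ give vectors $(g_\pi(t))_{\pi\in\Pi_\theta}$ that are positive multiples of each other. Then $T$ is minimal. If $(\Theta,\Sigma_\Theta)$ is analytic Borel, the converse holds as well.
\end{method}

Finally, the countably many priors can be merged into one. This gives a Bayesian description of classical minimality, again on every sample space.

\begin{corollary}
\label{cor:posterior}
Let $\Theta$ and $\T$ be standard Borel. A sufficient statistic $T:\X\to\T$ is minimal iff for each $\theta$ there is a prior $\rho$ with $\rho(\{\theta\})>0$ such that $T$ is $P_\theta$-a.e.\ a measurable function of the posterior distribution $x\mapsto\rho(\cdot|x)$.
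\end{corollary}

\section{Proofs}
\label{sec:proofs}

We write $m(u):=\int u\,dm$ and $m|_A:=m(\cdot\cap A)$, and we denote by $um$ the measure with density $u$ w.r.t.\ $m$. We rely on the following classical results. The first four can be found in Sections 15, 17, 18, 21 and 30 of \citet{Kechris1995}, and the last is a case of the minimax theorem of \citet{Fan1953}.

\begin{enumerate}[label=(F\arabic*)]
\item \emph{Lusin--Souslin.} An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse on that image.
\item \emph{Disintegration.} If $L:Z\to Y$ is a Borel map between standard Borel spaces and $\mu$ is a probability on $Z$, there is a probability kernel $k$ from $Y$ to $Z$ such that $k(L(\cdot),E)$ is a version of $\mu(E|L)$ for each Borel $E$, and $k(L(z),\{L=L(z)\})=1$ for $\mu$-a.e.\ $z$.
\item \emph{Jankov--von Neumann.} The range of a Borel map between standard Borel spaces is analytic, hence universally measurable, and the map has a universally measurable right inverse on its range.
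\item \emph{Choquet.} Let $\gamma$ be a finite, non-negative, monotone function on the subsets of a Polish space. Assume that $\gamma(H_n)\uparrow\gamma(H)$ whenever $H_n\uparrow H$, and that every compact $H$ with $\gamma(H)<t$ lies in an open $O$ with $\gamma(O)<t$. Then $\gamma(R)=\sup\{\gamma(H):H\subseteq R\text{ compact}\}$ for every analytic $R$.
\item \emph{Minimax.} Let $\Omega$ be a non-empty compact convex subset of a Hausdorff topological vector space and $\mathcal{U}$ a non-empty convex set. If $F:\Omega\times\mathcal{U}\to\R$ is affine in each variable and continuous in the first, then $\inf_u\max_\omega F(\omega,u)=\sup_\omega\inf_uF(\omega,u)$.
\end{enumerate}

We first relate proportional likelihoods to likelihood ratios.

\begin{lemma}
\label{lem:versions}
Let $\Pi$ be a countable set of priors containing $\delta_\theta$. For any system of densities for $\Pi$ and any version $L$ of $L_{\Pi,\theta}$, there is a $P_\theta$-null set $N$ such that, for $x,y\notin N$, we have $y\in D(x,\Pi)$ iff $L(x)=L(y)$.
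\end{lemma}

\begin{proof}
If $f_\pi$ and $f_\rho$ are densities of $P_\pi$ and $P_\rho$ w.r.t.\ the same $\sigma$-finite measure, then $\{f_\rho>0\}$ carries $P_\rho$, and the restriction of $P_\pi$ to this set is its absolutely continuous part. Therefore
\begin{equation}
\label{eq:ratio}
\ell_{\pi,\rho}=f_\pi/f_\rho\qquad P_\rho\text{-a.e.}
\end{equation}
So, outside one $P_\theta$-null set, $f_\theta>0$ and $L=(f_\pi/f_\theta)_{\pi\in\Pi}$. For two such points the only possible constant of proportionality is $f_\theta(y)/f_\theta(x)$, and the claim follows.
\end{proof}

The next lemma collects standard properties of sufficiency; part (ii) is the argument of \citet{HS1949}.

\begin{lemma}
\label{lem:suff}
Let $S$ be a sufficient statistic with values in any measurable space $\mathcal{S}$, and let $Q_\pi$ be its law under $P_\pi$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For each measurable $u:\X\to[0,1]$, there is a measurable $g:\mathcal{S}\to[0,1]$ such that $g(S)$ is a version of $\mathbb{E}_{P_\pi}[u|S]$ for every prior $\pi$.
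\item Every non-empty countable set of priors has a system of densities of the form $f_\pi=g_\pi(S)$.
\item If $\ell$ is a likelihood ratio of $Q_\pi$ w.r.t.\ $Q_\rho$, then $\ell(S)=\ell_{\pi,\rho}$ $P_\rho$-a.e.
\item If $V$ is sufficient for $\{Q_\theta\}_{\theta\in\Theta}$, then $V\circ S$ is sufficient for $\{P_\theta\}_{\theta\in\Theta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For simple $u$, the definition of sufficiency gives a $g$ that works for all $P_\theta$, and it can be truncated to $[0,1]$. For general $u$, approximate uniformly by simple functions and take the upper limit of the corresponding functions $g$. Integrating the identities $\int_Gu\,dP_\theta=\int_Gg(S)\,dP_\theta$, $G\in\sigma(S)$, w.r.t.\ $\pi$ extends them to $P_\pi$.

(ii) Let $\tau$ be a convex combination of the given priors with positive weights, and let $g_\pi$ be a finite non-negative version of $dQ_\pi/dQ_\tau$. If $\kappa_E$ is the function given by (i) for $u=\mathbf{1}_E$, then
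\[
P_\pi(E)=\int\kappa_E\,dQ_\pi=\int\kappa_E(S)g_\pi(S)\,dP_\tau=\int_Eg_\pi(S)\,dP_\tau .
\]

(iii) Apply the construction in (ii) to $\{\pi,\rho\}$, and use \eqref{eq:ratio} in both models.

(iv) Apply (i) to the function $\kappa_E$ in the model $\{Q_\theta\}$, and use the tower property.
\end{proof}

Put $Z:=[0,1]$. The following proposition is a form of Mokobodzki's separation theorem \citep[see][]{Talagrand1981,KL1987}. Neither the result nor the use of a capacity to prove it is ours. We include a proof of the exact statement that we need.

\begin{proposition}
\label{prop:moko}
Let $\Theta$ be analytic Borel, let $\theta\mapsto r_\theta$ be a sub-probability kernel from $\Theta$ to $Z$, and let $\mu$ be a probability on $Z$. If $\int r_\theta\,\pi(d\theta)$ is singular w.r.t.\ $\mu$ for every prior $\pi$, then there is a Borel set $A$ with $\mu(A)=1$ and $r_\theta(A)=0$ for every $\theta\in\Theta$.
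\end{proposition}

\begin{proof}
Let $M$ be the compact metrizable space of sub-probabilities on $Z$ with the weak topology. For $H\subseteq M$ and Borel $u:Z\to[0,1]$, put
\[
\Phi(H,u):=\mu(1-u)+\sup_{m\in H}m(u),\qquad\gamma(H):=\inf_u\Phi(H,u),
\]
where $\sup\emptyset:=0$. Clearly $\gamma$ is monotone and $0\le\gamma\le1$. We verify the other two hypotheses of (F4).

Let $H_n\uparrow H$ and $c:=\sup_n\gamma(H_n)$. Choose $u_n$ with $\Phi(H_n,u_n)\le c+2^{-n}$. After passing to a subsequence, $u_n$ converges weakly in $L^2(\mu)$, and so $\mu(1-u_n)$ converges to some $a\le c$. By Mazur's lemma, there are finite convex combinations $v_n$ of $\{u_j:j\ge n\}$ that converge $\mu$-a.e. Let $u:=\liminf_nv_n$ pointwise. Then $\mu(1-u)=a$. Each $m\in H$ lies in $H_j$ for all large $j$, so $\limsup_jm(u_j)\le c-a$. Fatou's lemma gives $m(u)\le\liminf_nm(v_n)\le c-a$. Hence $\gamma(H)\le c$, as required.

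Next suppose that $\gamma(H)<t$, and choose $u$ with $\Phi(H,u)<t$. By Lusin's theorem, there is a compact $Z_0\subseteq Z$ such that the restriction of $u$ to $Z_0$ is continuous and $v:=u\mathbf{1}_{Z_0}$ still satisfies $\Phi(H,v)<t$. The function $v$ is upper semicontinuous, and hence so is $m\mapsto m(v)$. For $\varepsilon>0$, the set
\[
O:=\Big\{m\in M:m(v)<\sup_{m'\in H}m'(v)+\varepsilon\Big\}
\]
is thus open and contains $H$. For small $\varepsilon$ we have $\gamma(O)\le\Phi(H,v)+\varepsilon<t$.

Let $s:Y\to\Theta$ be a measurable surjection from a standard Borel space. The map $y\mapsto r_{s(y)}$ from $Y$ to $M$ is Borel, so its range $R:=\{r_\theta:\theta\in\Theta\}$ is analytic. Let $\psi:R\to Y$ be a right inverse as in (F3). Fix a non-empty compact $H\subseteq R$, and let $\Omega$ be the compact convex set of Borel probabilities on $H$. For $\omega\in\Omega$, the image of the completion of $\omega$ under $s\circ\psi$ is a prior $\pi$, and
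\[
m_\omega:=\int_Hm\,\omega(dm)=\int_\Theta r_\theta\,\pi(d\theta).
\]
By hypothesis, some Borel set $B$ has $\mu(B)=1$ and $m_\omega(B)=0$. Let $\mathcal{U}$ be the set of continuous functions $Z\to[0,1]$, and put $F(\omega,u):=\mu(1-u)+m_\omega(u)$. Approximating $\mathbf{1}_B$ in $L^1(\mu+m_\omega)$ shows that $\inf_{u\in\mathcal{U}}F(\omega,u)=0$. By (F5),
\[
\gamma(H)\le\inf_{u\in\mathcal{U}}\max_{\omega\in\Omega}F(\omega,u)=\sup_{\omega\in\Omega}\inf_{u\in\mathcal{U}}F(\omega,u)=0.
\]

It follows from (F4) that $\gamma(R)=0$. Choose $u_n$ with $\Phi(R,u_n)\le2^{-n}$. By summability, $u_n\to1$ $\mu$-a.e., while $u_n\to0$ $r_\theta$-a.e.\ for every $\theta$. Take $A:=\{z:u_n(z)\to1\}$.
\end{proof}

Proposition~\ref{prop:moko} cannot be applied to the members of the model, or even to their singular parts, since mixtures of singular measures need not be singular. We shall apply it to the part of each member that is incompatible with a prescribed conditional distribution. The next lemma isolates that part in a measurable way. For a probability kernel $K$ on $Z$ and a finite measure $m$, write $mK(E):=\int K(z,E)\,m(dz)$, and call $m$ \emph{invariant} if $mK=m$. Since $m$ and $mK$ have the same total mass, either of the inequalities $m\le mK$ and $mK\le m$ implies invariance.

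\begin{lemma}
\label{lem:minorant}
Let $K$ be a probability kernel on $Z$, and let $\theta\mapsto Q_\theta$ be a probability kernel from $\Theta$ to $Z$. For each $\theta$ there is a largest invariant measure $\nu_\theta\le Q_\theta$, and $\theta\mapsto\nu_\theta$ is a sub-probability kernel.
\end{lemma}

\begin{proof}
Let $\mathcal{A}$ be a countable algebra generating the Borel sets of $Z$. The largest measure below two finite measures $m$ and $m'$ is given by
\[
(m\wedge m')(E)=\inf_{B\in\mathcal{A}}\big\{m(E\cap B)+m'(E\setminus B)\big\},
\]
as one sees by approximating a Hahn set for $m-m'$ in $(m+m')$-measure. Hence the recursion
\[
\nu_\theta^0:=Q_\theta,\qquad\nu_\theta^{n+1}:=\nu_\theta^n\wedge(\nu_\theta^nK)
\]
defines a decreasing sequence of kernels. The setwise limit $\nu_\theta$ is finitely additive and at most $Q_\theta$, so it is a measure, and $\theta\mapsto\nu_\theta$ is a kernel. The convergence holds in total variation, because $(\nu_\theta^n-\nu_\theta)(Z)\to0$. Letting $n\to\infty$ in $\nu_\theta\le\nu_\theta^nK$ gives $\nu_\theta\le\nu_\theta K$, so $\nu_\theta$ is invariant. Finally, if $m$ is invariant and $m\le\nu_\theta^n$, then $m=mK\le\nu_\theta^nK$, and so $m\le\nu_\theta^{n+1}$. By induction, every invariant $m\le Q_\theta$ satisfies $m\le\nu_\theta$.
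\end{proof}

\begin{proof}[Proof of Method~\ref{meth:local}]
Property (iii) follows from (i) and Lemma~\ref{lem:suff}(iii). By hypothesis and Appendix~\ref{sec:background}, there is a sufficient statistic $U:\X\to Z$. Let $Q_\pi$ be its law under $P_\pi$. By Lemma~\ref{lem:suff}(iii) and (iv), it is enough to construct a statistic with properties (i) and (ii) for the model $\{Q_\theta\}_{\theta\in\Theta}$ on $Z$, and then compose it with $U$. Put $\mu:=Q_\rho$, and let $\ell_\pi$ be a likelihood ratio of $Q_\pi$ w.r.t.\ $\mu$.

\emph{Step 1: the conditional distribution.} Since $L^1(\mu)$ is separable, there is a countable set of priors $\Pi$, containing $\rho$, such that $\{\ell_\pi:\pi\in\Pi\}$ is dense in the set of all $\ell_\pi$. Put $L:=(\ell_\pi)_{\pi\in\Pi}:Z\to[0,\infty)^\Pi$. Then, for every prior $\pi$, the ratio $\ell_\pi$ is $\mu$-a.e.\ equal to a $\sigma(L)$-measurable function. Let $k$ be the kernel given by (F2), and put $K(z,\cdot):=k(L(z),\cdot)$. As $K(\cdot,E)$ is a version of $\mu(E|L)$, we have $\int K(z,E)\ell_\pi(z)\,\mu(dz)=\int_E\ell_\pi\,d\mu$. That is,
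\begin{equation}
\label{eq:invariant}
\ell_\pi\mu\ \text{ is invariant for every prior }\pi.
\end{equation}
Let $\nu_\theta$ be as in Lemma~\ref{lem:minorant}, and define the sub-probability kernel $r_\theta:=Q_\theta-\nu_\theta$.

\emph{Step 2: every mixture of the $r_\theta$ is singular w.r.t.\ $\mu$.} Fix a prior $\pi$. By the Lebesgue decomposition, there is a Borel set $A_\pi$ with $\mu(A_\pi)=1$ and $Q_\pi|_{A_\pi}\ll\mu$. Let $B\in\Sigma_\Theta$ satisfy $\pi(B)>0$, and put $\pi_B:=\pi(\cdot\cap B)/\pi(B)$. Since $Q_{\pi_B}\ll Q_\pi$, the measure $Q_{\pi_B}|_{A_\pi}$ is absolutely continuous w.r.t.\ $\mu$, while the rest of $Q_{\pi_B}$ is singular. So $Q_{\pi_B}|_{A_\pi}=\ell_{\pi_B}\mu$, which is invariant by \eqref{eq:invariant}. Consequently, for all $B\in\Sigma_\Theta$ and all Borel $E$,
\[
\int_B\Big[\big((Q_\theta|_{A_\pi})K\big)(E)-(Q_\theta|_{A_\pi})(E)\Big]\,\pi(d\theta)=0.
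\]
The integrand therefore vanishes for $\pi$-a.e.\ $\theta$. Letting $E$ range over a countable generating algebra, we find that $Q_\theta|_{A_\pi}$ is invariant for $\pi$-a.e.\ $\theta$. For such $\theta$, maximality gives $Q_\theta|_{A_\pi}\le\nu_\theta$, and so $r_\theta(A_\pi)=0$. Thus $\int r_\theta\,\pi(d\theta)$ vanishes on $A_\pi$, which carries $\mu$.

\emph{Step 3: one set for all parameter values.} By Proposition~\ref{prop:moko}, there is a Borel set $A$ with $\mu(A)=1$ and $Q_\theta|_A=\nu_\theta|_A$ for every $\theta$. Define
\[
C:=\big\{z\in A:K\big(z,A\cap\{L=L(z)\}\big)=1\big\}.
\]
This set is Borel, because $K$ is a kernel and $\{(z,z'):z'\in A,\ L(z')=L(z)\}$ is Borel. Moreover $\mu(C)=1$, by (F2) and the equality $\mu(A)=1$. If $z\in C$, $z'\in A$ and $L(z')=L(z)$, then $K(z',\cdot)=K(z,\cdot)$, and so $z'\in C$. Hence
\begin{equation}
\label{eq:stable}
K\big(z,C\cap\{L=L(z)\}\big)=1\qquad\text{for every }z\in C.
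\end{equation}
By \eqref{eq:stable}, the measure $(\nu_\theta|_C)K$ is carried by $C$. It is also at most $\nu_\theta K=\nu_\theta$, and hence at most $\nu_\theta|_C$. Therefore $Q_\theta|_C=\nu_\theta|_C$ is invariant for \emph{every} $\theta\in\Theta$.

\emph{Step 4: the statistic.} Define $S:Z\to\R^\Pi$ by $S(z):=L(z)$ for $z\in C$, and let every coordinate of $S(z)$ equal $-1-z$ for $z\notin C$. Then $S=L$ $\mu$-a.e., which is (i). Since $L$ has non-negative coordinates, $S(z)$ determines whether $z\in C$, and it determines $z$ when $z\notin C$. So, for each Borel $E$, the function
\[
\kappa(z):=\mathbf{1}_C(z)K(z,E)+\mathbf{1}_{E\setminus C}(z)
\]
is a Borel function of $S(z)$. Let $G\in\sigma(S)$. For $z\in C$, \eqref{eq:stable} shows that $K(z,\cdot)$ is carried by $\{S=S(z)\}$, so $K(z,E\cap G)=\mathbf{1}_G(z)K(z,E)$. By the invariance of $Q_\theta|_C$,
\[
Q_\theta(E\cap G)=\int_CK(z,E\cap G)\,Q_\theta(dz)+Q_\theta\big((E\cap G)\setminus C\big)=\int_G\kappa\,dQ_\theta
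\]
for every $\theta$. Hence $\kappa$ is a common version of $Q_\theta(E|S)$, which proves (ii).
\end{proof}

The remaining results follow from the next characterization, which holds on every sample space. For a separable space $(\T,\Sigma_\T)$, fix an injective map $\alpha:\T\to[0,1]$ with $\sigma(\alpha)=\Sigma_\T$, as in Appendix~\ref{sec:background}.

\begin{proposition}
\label{prop:measurable}
Let $T$ be a statistic with values in a separable space, and put $U:=\alpha(T)$. Consider the following condition.
\begin{enumerate}
\item[\textup{(M)}] For each $\theta$ there are a countable set of priors $\Pi$ containing $\delta_\theta$ and a Borel map $\varphi:\R^\Pi\to[0,1]$ such that $U=\varphi(L_{\Pi,\theta})$ $P_\theta$-a.e.
\end{enumerate}
If \textup{(S)}, \textup{(M)} and \textup{(R)} hold, then $T$ is minimal sufficient. The converse holds when $\Theta$ is analytic Borel.
\end{proposition}

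\begin{proof}
Assume (S), (M) and (R), and let $S$ be any sufficient statistic. By Lemma~\ref{lem:suff}(i), there is a single measurable $g$ with $g(S)=\mathbb{E}_\theta[U|S]$ $P_\theta$-a.e.\ for all $\theta$. For each $\theta$, condition (M) and Lemma~\ref{lem:suff}(iii) show that $U$ is $P_\theta$-a.e.\ equal to a $\sigma(S)$-measurable function. Hence $U=g(S)$ $P_\theta$-a.e.\ for every $\theta$. By (F1), $B:=\alpha(\T_0)$ is Borel and $\alpha^{-1}:B\to\T_0$ is measurable. Extend this inverse to a measurable map $\beta:[0,1]\to\T$ that is constant outside $B$. By (R), $T=\beta(U)=(\beta\circ g)(S)$ $P_\theta$-a.e.\ for every $\theta$. So $T$ is minimal.

Conversely, let $T$ be minimal sufficient and $\Theta$ analytic Borel. Condition (S) holds by definition. Since $\sigma(U)=\sigma(T)$, the statistic $U$ is sufficient. So there is a measurable $f:[0,1]\to\T$ with $T=f(U)$ $P_\theta$-a.e.\ for every $\theta$. The set $B:=\{u:\alpha(f(u))=u\}$ is Borel, lies in $\alpha(\T)$, and satisfies $P_\theta(U\in B)=1$ for every $\theta$. The map $\alpha$ is an isomorphism from $\T_0:=\alpha^{-1}(B)$ onto $B$, with inverse $f$. This gives (R).

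Finally, fix $\theta$, and let $\Pi$ and $S$ be given by Method~\ref{meth:local} with $\rho=\delta_\theta$. As $S$ is sufficient, minimality gives a measurable $f_1:\R^\Pi\to\T$ with $T=f_1(S)=f_1(L_{\Pi,\theta})$ $P_\theta$-a.e. Thus (M) holds with $\varphi:=\alpha\circ f_1$.
\end{proof}

\begin{proof}[Proof of Method~\ref{meth:main}]
By Lemma~\ref{lem:versions} and the injectivity of $\alpha$, condition (M) implies (L). Part (b) therefore follows from Proposition~\ref{prop:measurable}.

For part (a), it remains to deduce (M) from (L) when the $P_\theta$ are perfect. Fix $\theta$, and write $\Pi:=\Pi_\theta$ and $L:=L_{\Pi,\theta}$. By (L) and Lemma~\ref{lem:versions}, there is $\X_0\in\Sigma$ with $P_\theta(\X_0)=1$ such that $L(x)=L(y)$ implies $U(x)=U(y)$ for $x,y\in\X_0$. Choose $x_0\in\X_0$. Let $W:\X\to\R^\Pi\times[0,1]$ equal $(L,U)$ on $\X_0$ and $(L(x_0),U(x_0))$ elsewhere. By perfectness, there is a Borel set $G\subseteq W(\X)=(L,U)(\X_0)$ with $P_\theta(W\in G)=1$. The projection onto $\R^\Pi$ is injective on $G$. By (F1), $G$ is the graph of a Borel function defined on a Borel subset of $\R^\Pi$. Extending this function by $0$ gives a Borel map $\varphi$ with $U=\varphi(L)$ $P_\theta$-a.e.

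The last assertion follows because every probability on an analytic Borel space is perfect.
\end{proof}

\begin{proof}[Proof of Method~\ref{meth:factor}]
Conditions (S) and (R) hold. By Proposition~\ref{prop:measurable}, it suffices to show that the stated condition is equivalent to (M). Fix $\theta$. Given a system of densities $f_\pi=g_\pi(T)h$ for a countable $\Pi\ni\delta_\theta$, define $\Lambda:=(g_\pi/g_\theta)_{\pi\in\Pi}$ on $\{g_\theta>0\}$. By \eqref{eq:ratio}, we have $g_\theta(T)>0$ and $\Lambda(T)=L_{\Pi,\theta}$ $P_\theta$-a.e.

Under the stated condition, $\Lambda$ is injective on $C_\theta\cap\{g_\theta>0\}$. By (F1), its restriction to this set has a Borel image and a Borel inverse. Composing the inverse with $\alpha$ and extending by $0$ gives the map $\varphi$ in (M).

Conversely, let $\Pi$ and $\varphi$ be as in (M). Lemma~\ref{lem:suff}(ii) gives a system of densities $g_\pi(T)$ for $\Pi$. The set
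\[
C_\theta:=\{t\in\T:g_\theta(t)>0,\ \varphi(\Lambda(t))=\alpha(t)\}
\]
is measurable, and $P_\theta(T\in C_\theta)=1$. Two of its points with proportional vectors have the same value of $\Lambda$, hence of $\alpha$, and so they coincide.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dominated}]
Take $\Sigma_\Theta$ to be the power set. By Lemma 7 of \citet{HS1949}, some countable subfamily $\{P_\theta\}_{\theta\in\Theta_1}$ has the same common null sets as the whole model. Let $\rho$ be a prior on $\Theta_1$ that charges each of its points, so that $P_\theta\ll P_\rho$ for all $\theta$.

Suppose that $\Theta_0$ and $N$ exist. Then (L) holds with $\Pi_\theta:=\Theta_0\cup\{\theta\}$ and $N_\theta:=N$. For $\theta\in\Theta_1$, perfectness gives a Borel set $B_\theta\subseteq\alpha(\T)$ with $P_\theta(\alpha(T)\in B_\theta)=1$. So (R) holds with $\T_0:=\alpha^{-1}\big(\bigcup_{\theta\in\Theta_1}B_\theta\big)$, and Method~\ref{meth:main}(a) applies.

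Conversely, let $T$ be minimal. By Lemma~\ref{lem:suff}(iii), each $\ell_{\theta,\rho}=dP_\theta/dP_\rho$ belongs to the separable space $L^1(\X,\sigma(T),P_\rho)$. Choose a countable $\Theta_0\supseteq\Theta_1$ whose ratios are dense in $\{\ell_{\theta,\rho}:\theta\in\Theta\}$. Then every $dP_\theta/dP_\rho$ is a.e.\ a Borel function of $L:=L_{\Theta_0,\rho}$, so $L$ is sufficient by the factorization theorem. Put $f_\rho:=\sum_{\theta\in\Theta_1}\rho(\{\theta\})f_\theta$. By minimality and \eqref{eq:ratio}, there are a measurable $f$ and a $P_\rho$-null set $N$ outside which $0<f_\rho<\infty$, $L=(f_\theta/f_\rho)_{\theta\in\Theta_0}$ and $T=f(L)$. If $x,y\notin N$ and $y\in D(x,\Theta_0)$, then $L(x)=L(y)$, and so $T(x)=T(y)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:posterior}]
Again it suffices to prove equivalence with (M). Posteriors exist because $\Theta$ is standard Borel. If a prior $\pi$ has a bounded density $w$ w.r.t.\ a prior $\rho$, the definition of the posterior gives
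\begin{equation}
\label{eq:posterior}
\frac{dP_\pi}{dP_\rho}(x)=\int_\Theta w(\eta)\,\rho(d\eta|x)\qquad P_\rho\text{-a.e.}
\end{equation}

Assume (M), fix $\theta$, and let $\rho$ be a convex combination of the members of $\Pi$ with positive weights. Then $\rho(\{\theta\})>0$. By \eqref{eq:ratio} and \eqref{eq:posterior}, $L_{\Pi,\theta}$ is $P_\theta$-a.e.\ a measurable function of the posterior. The same is then true of $T$, because $\alpha$ has a measurable left inverse by (F1).

Conversely, fix $\theta$ and let $\rho$ be as in the statement, so that $P_\theta\ll P_\rho$. Let $\mathcal{A}$ be a countable algebra generating $\Sigma_\Theta$. Let $\Pi$ consist of $\delta_\theta$ and the conditional priors $\rho_B:=\rho(\cdot\cap B)/\rho(B)$, for $B\in\mathcal{A}$ with $\rho(B)>0$; in particular, $\rho\in\Pi$. By \eqref{eq:ratio} and \eqref{eq:posterior}, the function $\rho(B|\cdot)$ is $P_\theta$-a.e.\ equal to $\rho(B)\,\ell_{\rho_B,\theta}/\ell_{\rho,\theta}$ if $\rho(B)>0$, and to $0$ otherwise. The map $\pi\mapsto(\pi(B))_{B\in\mathcal{A}}$ is Borel and injective on the standard Borel space of priors. By (F1), the posterior is $P_\theta$-a.e.\ a Borel function of $L_{\Pi,\theta}$, and (M) follows.
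\end{proof}

\appendix
\section{Measure-Theoretic Background}
\label{sec:background}

Our notions of sufficiency, minimality, and separable and analytic Borel spaces agree with those of \citet{CP2026}.

\begin{definition}
A \emph{statistical model} is a non-empty family $\{P_\theta\}_{\theta\in\Theta}$ of probabilities on a measurable space $(\X,\Sigma)$. The set $\Theta$ carries a $\sigma$-algebra $\Sigma_\Theta$ for which $\theta\mapsto P_\theta$ is a \emph{kernel}, meaning that $\theta\mapsto P_\theta(E)$ is measurable for each $E\in\Sigma$. The model is \emph{dominated} if all $P_\theta$ are absolutely continuous w.r.t.\ one $\sigma$-finite measure.
\end{definition}

\begin{definition}
A \emph{statistic} is a measurable map $T$ from $\X$ to a measurable space. It is \emph{sufficient} if each $E\in\Sigma$ admits a measurable real function $\kappa_E$ such that $\kappa_E(T)$ is a version of $P_\theta(E|T)$ for all $\theta$. A sufficient $T$ is \emph{minimal} if, for every sufficient $S$ with values in any measurable space, some measurable $f$ satisfies $T=f(S)$ $P_\theta$-a.e.\ for all $\theta$.
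\end{definition}

Neither notion depends on $\Sigma_\Theta$. By the Doob--Dynkin lemma, sufficiency of $T$ depends only on $\sigma(T)$.

\begin{definition}
A measurable space is \emph{standard Borel} if it is isomorphic to a Borel subset of a Polish space. It is \emph{separable} if its $\sigma$-algebra is countably generated and contains the singletons. It is \emph{analytic Borel} if it is separable and is the image of a standard Borel space under a measurable map.
\end{definition}

If $E_0,E_1,\dots$ generate a $\sigma$-algebra, then so does the function $\alpha:=\sum_{n\ge0}2\cdot3^{-(n+1)}\mathbf{1}_{E_n}$, which has values in $[0,1]$. On a separable space the sets $E_n$ separate points, so $\alpha$ is injective. It follows that a model has a sufficient statistic with values in $[0,1]$ whenever $\Sigma$ is countably generated or some sufficient statistic has values in a separable space.

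\begin{definition}
A probability $P$ on $(\X,\Sigma)$ is \emph{perfect} if, for every measurable $u:\X\to\R$, some Borel set $B\subseteq u(\X)$ satisfies $P(u\in B)=1$.
\end{definition}

By the Borel isomorphism theorem, $\R$ may be replaced here by any standard Borel space. On an analytic Borel space, $u(\X)$ is analytic and hence universally measurable, so every probability is perfect. By Lusin's theorem, every Radon probability on a Hausdorff space is perfect as well.

\end{document}
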